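# Near-Tight Competitive Bounds for Dynamic Pipeline Re-Partition Under Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pipeline-parallel training systems react to interference by migrating layers away from slow workers. We ask how close any such policy can come to the best schedule in hindsight. We consider $M$ indivisible layers on $N$ workers, where an iteration lasts as long as its slowest worker, worker times are monotone and subadditive, and migration cost is a sum of metric distances. We prove that the optimal randomized competitive ratio, in the worst case over clusters, is $\sqrt M$ up to factors polylogarithmic in $MN$. More generally, to pay at most $\alpha$ times the iteration time plus $\beta$ times the migration cost of every offline schedule, $\alpha\beta\approx M$ is necessary and sufficient, for $\alpha$ from 2 to nearly $M$. The lower bound uses identical layers, two worker speeds, and a hierarchical cluster of $\exp(O(\log^4M))$ workers. Its proof makes the stragglers run an interactive low-degree test on the placement of the layers. The matching algorithm takes exponential time and may put several stages on one worker. When layers can instead be split fractionally and loads are additive, the ratio is polylogarithmic in $N$.**

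***Index Terms*—Pipelined training, model re-partition, stragglers, competitive analysis, low-degree testing.**

## I. Introduction

Large neural networks are commonly trained by cutting their layers into stages and streaming minibatches through the workers that host them [2]. On a shared cluster, worker speeds change during training, and one slow worker delays the whole pipeline. ElasticPipe [3], vPipe [4] and DynPipe [1] therefore revise the partition at runtime. DynPipe predicts the iteration time of candidate plans under the current interference, migrates layers at low overhead, and also redistributes data and tensors inside a stage.

These systems are supported by experiments. To our knowledge, it has not been determined what dynamic re-partition can *guarantee*. Suppose that the predictor is perfect and the planner has unlimited computing power. How much must still be lost because future interference is unknown?

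The question is difficult for two reasons. First, the layers are coupled through a maximum. An offline schedule can place them so that they are all slowed at the same moments, and then it pays for each moment once. A policy that handles layers separately may pay $M$ times. Second, an online policy can hedge by copying different promising plans on different layers. A lower bound must defeat all such mixtures, although interference can only slow individual workers and cannot express any relation between layers.

Call a scheduler $(\alpha,\beta)$-competitive if it pays at most $\alpha$ times the iteration time plus $\beta$ times the migration cost of every offline schedule. In the model of Section II, our contributions are the following.

- **A polynomial lower bound.** For $1\le\alpha\le cM/\log^2M$, there is a hierarchical cluster of quasi-polynomial size on which $\alpha\beta=\Omega(M/\log^2M)$. The layers are identical and stragglers are only $O(\alpha)$ times slower than normal. Hence no scheduler has ratio $M^{1/2-\varepsilon}\operatorname{polylog}N$ on all clusters.
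- **A matching upper bound.** On every cluster and for $2\le\alpha\le M$, an exponential-time scheduler achieves $\alpha\beta=O(M\log^3(MN))$, provided that stages may share a worker. At $\alpha=1+\varepsilon$ it needs no sharing and handles arbitrary iteration times.
- **A separation from divisible work.** With fractional layers and additive loads, $\alpha=1+\varepsilon$ is achievable with $\beta=O(\varepsilon^{-1}\log^3N)$, independently of $M$.

## II. Background and Motivation

We first formalize re-partition, and then explain what existing theory leaves open.

### A. Dynamic Re-Partition

A cluster is a set $V$ of $N\ge2$ workers. A *plan* $x\in V^M$ assigns layer $l$ to worker $x_l$. Its *stages* are the maximal runs of consecutive layers with the same host. Training starts from a plan $x_0$. Before iteration $t$, the scheduler learns the iteration time $F_t(x)\in[0,\infty)$ of every plan and chooses $x_t$. With *lookahead* $\eta$, it also learns $F_{t+1},\dots,F_{t+\eta}$.

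*Assumption 1 (Metric Migration):* Moving layer $l$ from $i$ to $i'$ costs $\mu_l\,d(i,i')$, where $\mu_l>0$ is the layer size and $d$ is a metric on $V$.

*Assumption 2 (Bottleneck Time):* $F_t(x)=\max_i c_{t,i}(\{l:x_l=i\})$, where $c_{t,i}(S)$ is the time that worker $i$ needs for the layers in $S$.

*Assumption 3 (Monotone and Subadditive Workers):* $c_{t,i}(\emptyset)=0$ and $c_{t,i}(S)\le c_{t,i}(S\cup S')\le c_{t,i}(S)+c_{t,i}(S')$.

Assumption 2 is the usual steady-state model when communication is hidden [2]. Assumption 3 allows interference to affect each layer and each worker differently.

### B. Competitive Analysis

For a schedule $x=(x_t)$, let

$$\mathrm{Time}(x)=\sum_tF_t(x_t),\qquad \mathrm{Mig}(x)=\sum_t\sum_l\mu_l\,d(x_{t-1,l},x_{t,l}).$$

Let $\mathcal P\ni x_0$ be a family of admissible plans, such as all plans, or those with at most one stage per worker. A randomized scheduler is *$(\alpha,\beta)$-competitive against $\mathcal P$* if

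$$\mathbb E[\mathrm{Time}(x)+\mathrm{Mig}(x)]\le\alpha\,\mathrm{Time}(y)+\beta\,\mathrm{Mig}(y)+C_0 \tag{1}$$

for every sequence $(F_t)$ fixed in advance and every schedule $y$ in $\mathcal P$ with $y_0=x_0$. The constant $C_0$ may not depend on the sequence. Competitive ratio $r$ means $\alpha=\beta=r$.

### C. Motivation

*1) Existing Bounds Are Far Apart:* For one layer, the problem is a metrical task system [5]. Its worst-case randomized ratio is $\Theta(\log^2N)$ [6], [7], [8]. Running one such algorithm per layer gives ratio $O(M\log^2N)$. These results leave open whether any polynomial dependence on $M$ is needed.

*2) The Bottleneck Causes the Difficulty:* If the iteration time were a sum of per-layer times, the problem would split into $M$ independent task systems and have ratio $O(\log^2N)$. Any larger loss comes from waiting for the slowest worker.

## III. Limits of Online Re-Partition

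In this section, we state the lower bound and construct the instance behind it.

### A. Lower Bound

The following is our main result. Its proof is in Appendix A.

*Theorem 1:* There are absolute constants $c>0$ and $M_0$ with the following property. For all $M\ge M_0$, $1\le\alpha\le cM/\log^2M$ and integers $\eta\ge1$, there is an ultrametric cluster with $\log N=O(\log^4M)$ on which every $(\alpha,\beta)$-competitive randomized scheduler with lookahead $\eta$ satisfies

$$\beta\ge\frac{cM}{\alpha\log^2M}. \tag{2}$$

This holds with $\mu_l=1$ and with every $c_{t,i}$ equal to $S\mapsto|S|$ or $S\mapsto\kappa|S|$, for a fixed $\kappa\le385\alpha$. The scheduler may use all plans. The offline schedule keeps layer $l$ in the $l$-th of $M$ disjoint pools of workers.

Take $\alpha=\sqrt M/\log M$. A scheduler with ratio $r\le\alpha$ is $(\alpha,r)$-competitive, so (2) shows that the ratio is $\Omega(\sqrt M/\log M)$.

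The theorem also limits what faster migration can achieve. To stay within a constant factor of the offline cost on every cluster, a scheduler needs migrations that are $\Omega(M/\log^2M)$ times cheaper than the offline ones. This is so even when stragglers are slower by only a constant factor. The order of $\kappa$ is optimal: if $\kappa\le\alpha$, leaving the layers on distinct workers is $(\alpha,0)$-competitive.

### B. Cluster Construction

The address of a worker will encode a claim about a secret polynomial, followed by the messages of an interactive proof of that claim. Earlier parts of the address are more expensive to change, so placing a layer acts as a commitment. Workers whose proofs end in the same way are slowed together.

The offline schedule knows the polynomial, and all its layers are slowed at once. The online scheduler learns only a few coefficients per round. Each new group of coefficients invalidates its claims, and it must either move a constant fraction of its layers or be slowed far more often.

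TABLE I: Parameters of the Construction

| Parameter | Role |
|---|---|
| $s=\lceil\log_2(M+1)\rceil$ | evaluations per claim |
| $K=2^m$, the largest power of two at most $M/(384\alpha s)$ | degree bound |
| $A=2sK$ | agreement threshold |
| $\kappa=\lceil M/A\rceil$ | slowdown |
| $\rho=\lfloor K/(s+1)\rfloor$ | rounds per phase |
| $L=\lceil\log_{5/4}M\rceil$, $H=Lm$ | passes, depth |
| $R=\rho(H+1)$ | repetitions per level |
| $D=\kappa\eta R^H/(4A)$ | diameter |

We have $K>M/(768\alpha s)$, which gives $\kappa\le385\alpha$. For small enough $c$, it also gives $K\ge s+1$.

Let $q\in[M^3,2M^3]$ be prime, let $\mathbb F=\mathbb F_q$, and let $\gamma$ generate $\mathbb F^*$. For $j\in[M]$, put

$$z_j=(j,\gamma j,\dots,\gamma^{s-1}j)\in\mathbb F^s.$$

Arithmetic and polynomial evaluation on vectors are coordinatewise.

There is one worker for each address

$$\big((j,a),\,o_1,\dots,o_H\big),\qquad j\in[M],\quad a,o_1,\dots,o_H\in\mathbb F^s.$$

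We call $j$ its *pool*, $(j,a)$ its *digit* 0, and $o_h$ its digit $h$. Two workers whose addresses first differ in digit $h$ are at distance $DR^{-h}$. This is an ultrametric, and $N=Mq^{s(H+1)}=\exp(O(\log^4M))$. Initially, layer $l$ is anywhere in pool $l$.

### C. Interference Construction

*1) Nested Intervals:* Time is divided into independent *phases*. Each phase draws a uniformly random $P\in\mathbb F[Z]$ of degree less than $K$ and consists of $\rho$ *rounds*. In round $r$, put $n_r=r(s+1)\le K$ and $P_r=P\bmod Z^{n_r}$. The $s+1$ coefficients of $P$ in degrees $n_{r-1},\dots,n_r-1$ are the *new coefficients* of the round.

Rounds are the intervals of depth 0. For $1\le h\le H$, every interval of depth $h-1$ consists of $R$ intervals of depth $h$. Each of these draws an independent uniform *challenge* from $\mathbb F$. Intervals of depth $H$ are called *tests*. A test thus lies in intervals $I_0\supset\dots\supset I_H$, which give it a round $r$ and challenges $\xi_1,\dots,\xi_H$.

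*2) Labels:* A test computes a label for each worker in $L$ *passes*. Pass $p\in[L]$ computes

$$b_0=\frac{a-P_r(z_j)}{z_j^{\,n_r}},\qquad b_i=b_{i-1}+\big(\xi_h-z_j^{\,2^{i-1}}\big)\,o_h\quad(1\le i\le m), \tag{3}$$

where $h=(p-1)m+i$. The pass outputs $b_m$ if all coordinates of $b_m$ are equal, and the pair $(j,b_m)$ otherwise. The *label* is the sequence of the $L$ outputs.

*3) Slowdowns:* The test gives every possible label an independent uniform *color* in $[\kappa]$. It lasts $\kappa+1$ slots of $\eta$ iterations each. In slot 0 no worker is slow. In slot $k\ge1$, exactly the workers whose label has color $k$ are slowed by the factor $\kappa$.

## IV. Near-Optimal Runtime Adjustment

We now match (2) up to polylogarithmic factors, and then show that the obstacle disappears for divisible layers.

### A. Block-Wise Re-Partition

We cut the model into $g$ blocks of at most $n=\lceil M/g\rceil$ consecutive layers and plan each block jointly. Small blocks migrate cheaply, but different blocks may be slowed at different moments.

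*1) Tree Approximation:* We use the following consequence of [9] and [10, Theorem 8]. Every $N$-point metric $d$ admits a finitely supported distribution over rooted trees, with leaf set $V$, positive edge lengths and depth at most $h_0=O(\log N)$, such that $d_T\ge d$ always and $\mathbb E\,d_T\le O(\log N)\,d$ for every pair.

Fix a tree $T$ and a block $B$. Let $\mathcal X$ be the set of restrictions of admissible plans to $B$. An *element* $e$ is a pair consisting of a layer $l\in B$ and a tree edge. Its weight $w_e$ is $\mu_l$ times the length of the edge. For $x\in\mathcal X$, let $E(x)$ contain the elements whose edge lies on the root path of that layer's host. Then $|E(x)|\le nh_0$, and

$$\delta(x,y):=\sum_{e\in E(x)\triangle E(y)}w_e=\sum_{l\in B}\mu_l\,d_T(x_l,y_l).$$

*2) Perturbed Work Function:* Put $\tau=4nh_0/\varepsilon$ and $\Lambda=2\tau\ln(2nNh_0)$. Let $f_t(x)=\max_ic_{t,i}(\{l\in B:x_l=i\})$ be the iteration time of the block alone. Define

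$$W_0(x)=\Lambda\delta(x_0,x),\qquad W_t(x)=\min_{y\in\mathcal X}\{W_{t-1}(y)+f_t(y)+\Lambda\delta(y,x)\}. \tag{4}$$

**Algorithm 1: Re-Partition of One Block.**

1. Sample the tree $T$.
2. Draw independent exponential variables $\theta_e$ with means $\tau w_e$. Redraw all of them until $\theta_e\le\Lambda w_e/2$ for every $e$.
3. Put $\theta(x)=\sum_{e\in E(x)}\theta_e$.
4. In iteration $t$, compute $W_t$ and use the $x\in\mathcal X$ that minimizes $W_t(x)-\theta(x)$.

The proof of the next theorem is in Appendix B.

*Theorem 2:* Under Assumptions 1–3, for every cluster, family $\mathcal P$, $g\in[M]$ and $\varepsilon\in(0,1]$, running Algorithm 1 on every block is $(\alpha,\beta)$-competitive against $\mathcal P$, without lookahead, for

$$\alpha=(1+\varepsilon)g,\qquad\beta=O\!\Big(\frac{M}{\varepsilon g}\log^3(MN)\Big). \tag{5}$$

On each block, the chosen plan agrees with some member of $\mathcal P$. For $g=1$, the plan belongs to $\mathcal P$ and only Assumption 1 is needed.

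Taking $g=\lceil\sqrt M\rceil$ gives ratio $O(\sqrt M\log^3(MN))$. The scheduler stays inside $\mathcal P$ when all plans are admissible, and also when each layer has its own pool of eligible workers. In both settings, (2) and (5) match up to polylogarithmic factors for $2\le\alpha\le cM/\log^2M$.

If $\mathcal P$ allows only one stage per worker, the scheduler may place up to $g$ stages on a worker. With $g=1$ it respects this constraint, as well as any fixed memory limits, and $F_t$ may include non-overlapped communication. Thus, for fixed $\varepsilon$ and $\alpha=1+\varepsilon$, the optimal $\beta$ is $M$ up to polylogarithmic factors in the one-stage-per-worker model too.

### B. Intra-Stage Load Balancing

We idealize intra-stage parallelism by letting layer $l$ be split according to a probability distribution $u_l$ on $V$. The iteration time is $\max_i\sum_lp_t(i,l)\,u_l(i)$, for arbitrary processing times $p_t(i,l)\ge0$. Changing $u_l$ costs $\mu_l$ times the earthmover distance. The initial plan is integral. The proof of the following is in Appendix C.

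*Proposition 1:* In this fractional model, for every $\varepsilon\in(0,1]$, a deterministic scheduler is $(1+\varepsilon,\,O(\varepsilon^{-1}\log^3N))$-competitive against all fractional schedules.

Hence DynPipe's two mechanisms, layer migration and intra-stage balancing, have very different worst-case guarantees in their idealized forms.

## V. Related Work

*Dynamic Pipelines:* PipeDream [2] optimizes a static partition. The systems in [1], [3], [4] adapt it at runtime and are evaluated empirically. Our model abstracts DynPipe's loop of prediction and migration. It does not address the effect of staleness on convergence.

*Online Optimization With Movement:* Guarantees that treat service and movement separately are standard for task systems [6], [7], [11]. Bansal and Coester [12] allocate a divisible resource under separable costs. Bhattacharya et al. [13] obtain competitive recourse for fractional packing and covering constraints, including load balancing. Neither considers indivisible items that pay a maximum at every step. Algorithm 1 combines work functions [5] with the exponential perturbations of Kalai and Vempala [14]. Perturbed work functions also underlie Sellke's algorithm for convex chasing [15].

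*Codes in Online Lower Bounds:* The closest work in method is by Hoppenworth et al. [16]. They use low-degree polynomials and list recovery to prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online directed Steiner network. Our Lemma 3 is the list-size argument of Parvaresh and Vardy [17] and Guruswami and Rudra [18]. Recurrence (3) is the folding step of the FRI protocol [19], and Lemma 4 adapts a standard unique-decoding proximity argument (see [20]). The new ingredients are the use of migration distances as commitments and of coinciding slowdowns as the verifier, together with the repeated splitting in Lemma 5 that yields the tight exponent.

## VI. Conclusion

We have determined, up to polylogarithmic factors, the worst-case trade-off between iteration time and migration for online re-partition of indivisible layers. The trade-off is $\alpha\beta\approx M$, and the competitive ratio is about $\sqrt M$. The lower bound needs a quasi-polynomial cluster with a deep hierarchy, and the algorithm is not efficient. We have not determined the ratio for polynomial-size clusters, for uniform or line metrics, or when the online scheduler is limited to one stage per worker. In the last case, it lies between $\sqrt M$ and $M$ up to polylogarithmic factors.

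## Appendix A: Proof of Theorem 1

### A. The Offline Schedule

*Lemma 1:* For every outcome of the construction, some schedule keeps layer $j$ in pool $j$ and has, per phase, iteration time $8AD\rho$ and migration cost at most $2MD$.

*Proof:* Fix a test. In each pass, start from $Q_0=(P-P_r)/Z^{n_r}$. With $h$ as in (3), write

$$Q_{i-1}(Z)=Q^{\rm e}(Z^2)+Z\,Q^{\rm o}(Z^2)\quad\text{and put}\quad Q_i=Q^{\rm e}+\xi_hQ^{\rm o}.$$

Then $\deg Q_i<K/2^i$. Place layer $j$ on the worker in pool $j$ with $a=P(z_j)$ and $o_h=Q^{\rm o}(z_j^{2^i})$. By induction in (3), $b_i=Q_i(z_j^{2^i})$.

Since $Q_m$ is constant, all $M$ hosts have the same label. They are slow in exactly one slot, so the test takes time $2\kappa\eta$. A phase has $\rho R^H$ tests, for a total of $8AD\rho$.

The move at the start of a phase costs at most $MD$. Digit 0 then stays fixed, and digit $h\ge1$ depends only on the round and on $\xi_1,\dots,\xi_{h-1}$. If the largest interval that begins at a later moment has depth $h$, then digits $0,\dots,h$ do not change, and the move costs at most $MDR^{-h-1}$. There are $\rho R^h$ intervals of depth $h$. These moves therefore cost at most $MD\rho(H+1)/R=MD$. ∎

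### B. Committed Addresses

We bound the expected cost of a deterministic scheduler on the random input. The bound extends to randomized schedulers by averaging.

Fix a test with intervals $I_0\supset\dots\supset I_H$. The *committed address* of a layer is defined digit by digit: its digit $h$ is digit $h$ of the layer's host in the last iteration before $I_h$ (or in $x_0$, if there is none).

When that host is chosen, lookahead into $I_h$ reaches only a slot without slowdowns. Committed digit $h$ is therefore a function of the slowdowns before $I_h$. This gives three independence facts.

- **(I1)** The new coefficients of the round are independent of the committed digits 0 of all layers.
- **(I2)** The challenge $\xi_h$ is independent of the collection consisting of $P_r$, $\xi_1,\dots,\xi_{h-1}$ and all committed digits $0,\dots,h$.
- **(I3)** The coloring is independent of the collection consisting of $P_r$, $\xi_1,\dots,\xi_H$ and all committed addresses.

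A layer is *faithful* if it sits at its committed address throughout the test. Let $U$ be the number of unfaithful layers.

*Lemma 2:* $\sum_{\text{tests}}U\le(R^H/D)\,\mathrm{Mig}(x)$.

*Proof:* If a layer is unfaithful, then for some $h$ it made a move during $I_h$ that changed digit $h$. This move costs $DR^{-h'}$ for some $h'\le h$, and it lies in $I_h\subseteq I_{h'}$. Charge it one unit. A move of cost $DR^{-h'}$ is charged only by tests in the depth-$h'$ interval that contains it. There are $R^{H-h'}$ such tests, and each charges the move at most once. ∎

From now on, the pool, digits, values $b_i$ and label of a layer are those of its committed address.

### C. Two Algebraic Lemmas

*Lemma 3:* Let $X\subseteq\mathbb F^s$ with $|X|\le M$. At most $q^s$ polynomials $P'$ of degree less than $2K$ satisfy $P'(z_j)\in X$ for at least $A$ values of $j$.

*Proof:* Since $2^s>|X|$, some nonzero multilinear polynomial $\Psi$ in $s$ variables vanishes on $X$. For $P'$ as in the statement,

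$$\Psi\big(P'(Z),P'(\gamma Z),\dots,P'(\gamma^{s-1}Z)\big)$$

has degree less than $2sK=A$ and at least $A$ roots. Hence it is zero.

Take $\omega$ in an extension field with $\omega^{q-1}=\gamma$. Then $\omega^{q^k}=\gamma^k\omega$ for all $k\ge0$. Thus $\omega$ has degree $q-1\ge2K$ over $\mathbb F$, and $P'(\omega)$ determines $P'$. Also $P'(\gamma^k\omega)=P'(\omega)^{q^k}$, so $P'(\omega)$ is a root of $\Psi(Y,Y^q,\dots,Y^{q^{s-1}})$. This univariate polynomial has degree less than $q^s$. It is nonzero because distinct monomials of $\Psi$ give distinct powers of $Y$. ∎

Call a nonempty set $G$ of layers *spread* if every set of at most $A$ pools contains at most $|G|/5$ of its layers. Within a pass, call $G$ *aligned at step $i$* if some polynomial $Q$ of degree less than $K/2^i$ satisfies $b_i=Q(z_j^{2^i})$ for at least $4|G|/5$ layers of $G$. Here $j$ is the pool of the layer in question.

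*Lemma 4:* Let $G$ be spread and not aligned at step $i-1$. For any fixed digits $o_h$, at most $M$ values of $\xi_h$ make $G$ aligned at step $i$.

*Proof:* For each layer, put $u=b_{i-1}-z_j^{2^{i-1}}o_h$, $v=o_h$ and $\zeta=z_j^{2^i}$. Then $b_i=u+\xi_hv$. Suppose that a set $\Gamma$ of more than $M$ values $\xi$ makes $G$ aligned, with polynomials $Q_\xi$.

Choose two values in $\Gamma$, and define $Q^{\rm e},Q^{\rm o}$ by requiring $Q^{\rm e}+\xi Q^{\rm o}=Q_\xi$ at both. These polynomials have degree less than $K/2^i$. At least $3|G|/5$ layers agree with both chosen $Q_\xi$, and hence satisfy

$$(u,v)=\big(Q^{\rm e}(\zeta),Q^{\rm o}(\zeta)\big). \tag{6}$$

For any $\xi\in\Gamma$, the polynomial $Q_\xi-Q^{\rm e}-\xi Q^{\rm o}$ therefore vanishes at $\zeta$ for at least $2|G|/5$ layers. Since $G$ is spread, these layers occupy more than $A\ge K$ pools. Substituting $Z^{2^i}$ gives a polynomial of degree less than $K$ with more than $K$ roots $j$. Hence $Q_\xi=Q^{\rm e}+\xi Q^{\rm o}$ for all $\xi\in\Gamma$.

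A layer that violates (6) satisfies $u+\xi v=Q_\xi(\zeta)$ for at most one $\xi\in\Gamma$. As $|\Gamma|>M$, there is a $\xi\in\Gamma$ for which no such layer does. So (6) holds for at least $4|G|/5$ layers.

For these layers, $b_{i-1}=Q(z_j^{2^{i-1}})$ with $Q(Z)=Q^{\rm e}(Z^2)+ZQ^{\rm o}(Z^2)$. This polynomial has degree less than $K/2^{i-1}$, so $G$ is aligned at step $i-1$, a contradiction. ∎

### D. Committed Layers Have Many Labels

*Lemma 5:* In every test, with probability at least $5/6$, there are disjoint sets of layers $S_1,\dots,S_A$, determined without the coloring, such that:

1. $\sum_k|S_k|\ge M/5$;
2. two layers in the same $S_k$ have the same label only if they have the same committed address.

*Proof:* For $0\le p\le L$, a *$p$-class* is a maximal set of layers whose first $p$ outputs coincide. We use three events.

*Event 1: no spread set is aligned at step 0.* Let $X$ be the set of committed values $a$. Suppose that a spread set is aligned at step 0 with polynomial $Q$. Then $P'=P_r+Z^{n_r}Q$ has degree less than $2K$, and $P'(z_j)\in X$ for more than $A$ pools $j$. So one of the at most $q^s$ polynomials in Lemma 3 agrees with $P$ in all $s+1$ new coefficients. By (I1), this has probability at most $1/q$.

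*Event 2: in every pass $p$, no spread $(p-1)$-class goes from not aligned to aligned in one step.* Consider the step that uses $\xi_h$. The classes, the values $b_{i-1}$ and the digits $o_h$ are determined by the variables listed in (I2). There are at most $M$ classes. By Lemma 4, the event fails with probability at most $HM^2/q$.

*Event 3: layers in the same pool with different committed addresses have different labels.* If two layers in one pool have different pairs $(b_{i-1},o_h)$, then by (3) at most one value of $\xi_h$ gives them the same $b_i$. By (I2), no such coincidence occurs, except with probability at most $HM^2/q$. Different addresses in one pool differ in $a$, and hence in $b_0$, or they differ in some $o_h$. Without a coincidence, the difference persists to the end of that pass.

Since $q\ge M^3$ and $H=O(\log^2M)$, all three events hold with probability at least $5/6$ for large $M$. Assume that they do.

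Let $G$ be a spread $(p-1)$-class. By Events 1 and 2, it is not aligned at step $m$ of pass $p$. So fewer than $4|G|/5$ of its layers output any given constant vector. An output of the form $(j,b_m)$ occurs in only one pool, and hence for at most $|G|/5$ layers of $G$. Every $p$-class inside $G$ therefore has fewer than $4|G|/5$ layers.

Since $(4/5)^LM\le1$, every layer belongs to a class that is not spread. Call the first such class its *terminal class*. Terminal classes partition the layers, and layers in different terminal classes have different labels.

For each terminal class $G$, choose at most $A$ pools that together contain more than $|G|/5$ of its layers, and number them from 1. Let $S_k$ consist of the layers that lie in the $k$-th chosen pool of their terminal class. Property 1 is immediate. Two layers of $S_k$ with the same label share a terminal class, and hence a pool. Event 3 then gives property 2. ∎

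### E. Cost of the Online Scheduler

Let $C$ be the scheduler's total iteration time in a test. Suppose that the sets of Lemma 5 exist, and put $\nu_k=1+|S_k|/\kappa$. Then $\sum_k\nu_k\le A+M/\kappa\le2A$.

For a layer in $S_k$, count the distinct committed addresses of $S_k$ that have the same color as its own. By (I3) and property 2, this count has expectation at most $\nu_k$ over the coloring. Call the layer *typical* if the count is at most $2\nu_k$. By Markov's inequality, it is typical with probability at least $1/2$.

Let $Y_k$ be the number of layers in $S_k$ that are typical and faithful. Those of any one color occupy at most $2\nu_k$ workers, all of which are slow in the slot of that color. Each iteration of this slot thus takes at least $\kappa/(2\nu_k)$ times their number. Summing over the colors gives $2\nu_kC\ge\kappa\eta Y_k$. Summing over $k$ gives

$$4AC\ge\kappa\eta\sum_kY_k.$$

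The expected number of typical layers, counted as zero when the sets do not exist, is at least $\frac56\cdot\frac12\cdot\frac M5=\frac M{12}$. Hence

$$\mathbb E\,C\ge\frac{\kappa\eta}{4A}\Big(\frac M{12}-\mathbb E\,U\Big)=\frac D{R^H}\Big(\frac M{12}-\mathbb E\,U\Big).$$

Sum over all tests and apply Lemma 2. The scheduler's expected total cost is at least $D\rho M/12$ times the number of phases.

Now apply (1) to the schedule of Lemma 1, average over the input, and let the number of phases grow. We obtain

$$\frac{D\rho M}{12}\le8\alpha AD\rho+2\beta MD.$$

The choice of $K$ gives $8\alpha A\le M/24$. Therefore

$$\beta\ge\frac\rho{48}\ge\frac K{96(s+1)}>\frac M{73728\,\alpha\,s(s+1)},$$

which proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

*Lemma 6:* For arbitrary functions $f_t:\mathcal X\to[0,\infty)$, Algorithm 1 is $(1+\varepsilon,\,O(\varepsilon^{-1}n\log^3(nN)))$-competitive against $\mathcal X$.

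*Proof:* Fix the tree, a horizon $t^*$ and an offline schedule $y$. By (4), each $W_t$ is $\Lambda$-Lipschitz with respect to $\delta$. It follows that $W_t\ge W_{t-1}$ and

$$W_{t^*}(y_{t^*})\le C_y:=\sum_tf_t(y_t)+\Lambda\sum_t\delta(y_{t-1},y_t).$$

First let the $\theta_e$ be independent exponentials without redrawing. Let $\Phi_t=\min_x(W_t(x)-\theta(x))$, and let $x_t$ be the minimizer, which is almost surely unique. The sequence $\Phi_t$ is nondecreasing, and

$$\Phi_{t^*}-\Phi_0\le C_y+\sum_e\theta_e. \tag{7}$$

Let $\mathcal G$ be the event that $\theta_e\le\Lambda w_e/2$ for all $e$. There are at most $nNh_0$ elements, so $\Pr[\mathcal G]\ge1/2$. On $\mathcal G$ we have $|\theta(x)-\theta(x')|\le\Lambda\delta(x,x')/2$, and the minimizer at time 0 is the initial plan. Algorithm 1 is this process conditioned on $\mathcal G$.

*Iteration time.* Assume $\mathcal G$, and let $x'$ attain the minimum that defines $W_t(x_t)$. Then

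$$W_t(x')\le W_{t-1}(x')+f_t(x')=W_t(x_t)-\Lambda\delta(x',x_t).$$

Hence $W_t(x')-\theta(x')\le\Phi_t-\Lambda\delta(x',x_t)/2$, which forces $x'=x_t$. It follows that $\Phi_t\ge\Phi_{t-1}+f_t(x_t)$. By (7),

$$\sum_tf_t(x_t)\le C_y+\Lambda\sum_ew_e.$$

*Migration.* Work without conditioning. Say that $e$ *leaves* at time $t$ if $e\in E(x_{t-1})\setminus E(x_t)$. An element that belongs to all or none of the sets $E(x)$ never leaves. For any other $e$, fix all variables except $\theta_e$. Separating the plans that contain $e$ from the others gives

$$\Phi_t=\min(\phi_t-\theta_e,\ \psi_t),$$

where $\phi_t$ and $\psi_t$ are nondecreasing in $t$ and do not depend on $\theta_e$.

Put $r_t=\phi_t-\psi_t$. Almost surely, $e\in E(x_t)$ exactly when $\theta_e>r_t$. So $e$ leaves exactly when $r_{t-1}<\theta_e<r_t$. If $\theta_e>r_{t-1}$, then

$$\Phi_t-\Phi_{t-1}=\min(\phi_t-\phi_{t-1},\ \psi_t-\phi_{t-1}+\theta_e)\ge\min(r_t,\theta_e)-r_{t-1}.$$

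For $r_t>r_{t-1}$, this gives

$$\mathbb E\big[\mathbf 1_{e\in E(x_{t-1})}(\Phi_t-\Phi_{t-1})\big]\ge\int_{r_{t-1}}^{r_t}\Pr[\theta_e>v]\,dv\ge\tau w_e\Pr[e\text{ leaves at }t],$$

because the density of $\theta_e$ at $v$ is at most $\Pr[\theta_e>v]/(\tau w_e)$. For $r_t\le r_{t-1}$, the inequality between the outer terms is trivial.

Sum over $e$ and $t$, using $|E(x_{t-1})|\le nh_0$. The expected total weight that leaves is at most $(\varepsilon/4)\,\mathbb E[\Phi_{t^*}-\Phi_0]$. Conditioning on $\mathcal G$ at most doubles this. The total $\delta$-movement is at most twice the weight that leaves, plus $\sum_ew_e$. By (7), the expected $\delta$-movement of Algorithm 1 is at most $\varepsilon C_y$ plus a constant.

The total cost on the tree is therefore at most $(1+\varepsilon)C_y$ plus a constant. Since $d_T\ge d$, the true cost is no larger. Averaging over the tree gives $\beta=O(\Lambda\log N)$, as claimed. ∎

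To prove Theorem 2, write $f_t^B$ for the function of block $B$. By Assumptions 2 and 3, every plan $x$ satisfies

$$\max_Bf_t^B(x|_B)\le F_t(x)\le\sum_Bf_t^B(x|_B).$$

Apply Lemma 6 to each block and sum. The right inequality bounds the scheduler's iteration time by the sum of its block times. The left inequality bounds the sum of the offline block times by $g\,\mathrm{Time}(y)$. Migration costs add over the blocks, so (5) follows. For $g=1$, apply Lemma 6 directly to $f_t=F_t$. ∎

## Appendix C: Proof of Proposition 1

Run Algorithm 1 separately for each layer $l$, with $n=1$, $\mathcal X=V$ and

$$f_{t,l}(i)=\lambda_t(i)\,p_t(i,l),$$

where $\lambda_t$ is a probability vector chosen below. The fractional plan $u_{t,l}$ is the distribution of this algorithm's position at time $t$.

Given $\lambda_1,\dots,\lambda_{t-1}$, the work functions at time $t$ are continuous in $\lambda_t$. For each $\lambda_t$, the perturbed minimizers are almost surely unique. By dominated convergence, the loads $\sum_lp_t(i,l)u_{t,l}(i)$ are continuous in $\lambda_t$.

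Map $\lambda_t$ to the set of probability vectors supported on the most loaded workers. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we take as $\lambda_t$. The iteration time then equals

$$\sum_l\sum_if_{t,l}(i)\,u_{t,l}(i).$$

The earthmover cost is at most the expected migration cost of the randomized algorithms. Moreover, the sequence $(\lambda_t)$ does not depend on their random choices, so Lemma 6 applies to each of them.

Let $(v_t)$ be any fractional schedule. For each layer, chaining optimal couplings gives a random path with marginals $v_{t,l}$, whose expected migration cost equals that of $v$ on this layer. The total expected $f$-cost of these paths at time $t$ is

$$\sum_i\lambda_t(i)\sum_lp_t(i,l)\,v_{t,l}(i),$$

which is at most the iteration time of $v_t$. Apply Lemma 6 to each path, take expectations, and sum over the layers. ∎
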